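\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ours}{TAUT}
\newcommand{\key}[1]{\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax-Optimal Response-Informed Value Estimation\\for Multi-Turn LLM Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

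\begin{abstract}
An LLM router must value a call before making it, but it can be trained on logs
that contain the response. \citet{yan2026} proved that an auxiliary head which
reads the response shrinks one part of the router's asymptotic error by the
factor $1/(1+\beta)^2$, where $\beta$ is the auxiliary loss weight. Their theorem
needs a fixed target, equal gradients in the two heads, and a response branch that
is centered under the response distribution. We drop these three requirements and
determine the best possible guarantee. It is an effective noise variance $V$,
read off from a least concave majorant, and it covers any number of training-only
heads along a trajectory. For affine heads, our method \ours{} (Transfer-Aware
Use of Trajectories) has mean squared error at most $Vd/n$ with $n$ episodes and
$d$ deployed degrees of freedom. This is exactly minimax at every sample size when
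the transfer coefficients of the heads are at most one, and asymptotically
otherwise. For arbitrary classes of $N$ hypotheses, the minimax error at
confidence $1-1/N$ is $(8+o(1))V\log N/n$ when $1\ll\log N\ll n$. Joint training,
in contrast, can increase the error for every $\beta>0$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A multi-turn router learns the value of calling a model in a state from logged
episodes. Each log records the pre-call information $X$, the response $O$, and a
return target $Y$. The response explains the part
$\Delta=\E[Y\mid X,O]-\E[Y\mid X]$ of the noise in $Y$ and leaves the remainder
$\epsilon=Y-\E[Y\mid X,O]$. The RIVET router of \citet{yan2026} therefore trains a
deployed head on $X$ together with a response head on $(X,O)$. The two heads share
parameters $\theta$, and the second squared loss receives weight $\beta$. Their
main result, Theorem~4.2, is
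\begin{equation}
  \Cov(\hat\theta_\beta)
  =\frac1n H^{-1}\Big(\Sigma_\epsilon+\frac{\Sigma_\Delta}{(1+\beta)^2}\Big)H^{-1}
  +o(n^{-1}),
  \label{eq:rivet}
\end{equation}
where $J$ is the $\theta$-gradient of the deployed head, $H=\E[JJ^\top]$,
$\Sigma_\Delta=\E[JJ^\top\Delta^2]$, and $\Sigma_\epsilon=\E[JJ^\top\epsilon^2]$.

This guarantee is limited in three ways. \key{It assumes a special architecture.}
Besides correct specification, it needs a \emph{shared signal}: both heads have
the same $\theta$-gradient. It also needs \emph{centering}: the gradient of the
response head in its private parameters has mean zero given $X$. A network with
two separate heads need satisfy neither. \key{It is asymptotic and holds the
target fixed.} It does not cover small logs, nonsmooth classes, or a Bellman
target that moves with the parameters. \key{It has no lower bound.} It leaves open
how much a better procedure could gain from the same logs.

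We address all three points. The architectural conditions are replaced by a
number, the \emph{transfer coefficient} $\rho\ge0$, which measures how far the
response head must move when the deployed head moves. The setting of
Equation~\ref{eq:rivet} has $\rho=1$ in the large-sample limit. If $\delta^2$ and
$\sigma^2$ bound the conditional variances of $\Delta$ and $\epsilon$, the minimax
noise variance for a fixed target is
\begin{equation}
  V=
  \begin{cases}
    \sigma^2+\delta^2, & \rho\le\dfrac{\sigma^2}{\sigma^2+\delta^2},\\[8pt]
    \Big(\dfrac{\rho^2}{\sigma^2}+\dfrac{(1-\rho)_+^2}{\delta^2}\Big)^{-1},
      & \text{otherwise}.
  \end{cases}
  \label{eq:two-head}
\end{equation}
Thus \key{a response head lowers the worst-case error exactly when its transfer
coefficient exceeds the share of variance that it leaves unexplained}. This is the
two-head case of a formula that also covers heads at later turns and moving
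targets.

The paper makes three contributions:
\begin{itemize}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
  \item[(1)] \textbf{An exact finite-sample minimax risk.} For affine heads we
  prove matching upper and lower bounds, constants included, without shared
  signal or centering. They allow any number of auxiliary heads and parameters,
  and they allow greedy Bellman targets (Theorem~\ref{thm:affine}).
  \item[(2)] \textbf{The same variance for arbitrary classes.} With no
  smoothness, convexity, or identifiability, a tournament attains $V$ without
  knowing the transfer coefficients. Its leading constant cannot be reduced
  (Theorem~\ref{thm:finite}).
  \item[(3)] \textbf{A direct comparison with joint training.} For smooth heads,
  one estimator attains $V$ in every direction and is at least as accurate as
  joint training for every $\beta$. In the setting of Equation~\ref{eq:rivet} it
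  has no $\Sigma_\Delta$ term (Theorem~\ref{thm:smooth}). Outside that setting,
  every $\beta>0$ can do harm, and the harm is unbounded as $\beta\to\infty$
  (Proposition~\ref{prop:joint}).
\end{itemize}

\section{Related Work}
\label{sec:related-work}

\paragraph{Privileged and auxiliary supervision.}
The closest work is \citet{yan2026}, from which we take the problem and the
two-head design. Training-only inputs go back to \citet{vapnik2009}. Particular
linear estimators that use them are compared with least squares by
\citet{collier2022} and \citet{karlsson2022}, and \citet{xia2024} give bounds for
general classes when unlabeled data are also available. Optimal auxiliary weights
have been derived for linear regression with auxiliary tasks \citep{liu2026} and
for online SGD in teacher--student networks \citep{milanesio2026}. In
reinforcement learning, centered hindsight terms serve as control variates
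\citep{pan2024,pan2026}. We know of no earlier exact minimax risk for nested heads
that share parameters. Our transfer coefficient is a form of the task-diversity
ratio of \citet{tripuraneni2020}. Our condition on moving targets is of the
contraction type used for temporal-difference learning and fitted Q-iteration
\citep{tsitsiklis1997,perdomo2022}.

\paragraph{Efficiency bounds and minimax tools.}
Correctly specified nested heads form a model of sequential moment restrictions,
whose asymptotic efficiency bound is known \citep{chamberlain1992,ai2012}. That
bound concerns one fixed, smooth, identified model as $n\to\infty$, and for a
favorable model it can be smaller than $V$. It does not give the uniform
finite-sample guarantees of Theorems~\ref{thm:affine} and~\ref{thm:finite}. The
estimator in Theorem~\ref{thm:smooth} is the optimally weighted method of moments
of \citet{hansen1982}, and part~(a) of that theorem is its standard optimality
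property. We include it to express our results in the terms of
Equation~\ref{eq:rivet}. The other tools we borrow are averaging of estimators
\citep{bates1969}, least favorable models of minimal Fisher information
\citep{huber1964}, tournaments of pairwise tests \citep{birge1983,lugosi2016},
Jung's theorem for sharpening estimation constants \citep[see][]{gupta2024}, and
the sphere-packing argument \citep{shannon1967}. Nonnegative weights on nested
predictors also lead to an isotonic problem in the stacking analysis of
\citet{chen2023}, where the objective is different.

\section{Problem Formulation}
\label{sec:problem-formulation}

Consider the routing decision at one turn $t$. A logged episode provides views
$X_0,X_1,\dots,X_{L+1}$, each of which determines the earlier ones. Here
$X_0=(s_t,m_t)$ is the state and the chosen model, $X_1$ adds the response, further
views may add later turns, and $X_{L+1}$ is the whole record. A parameter
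$\eta\in\Theta$ collects all shared and private weights. It defines value heads
$Q_\ell^\eta(X_\ell)$ for $0\le\ell\le L$ and a target $Y^\eta(X_{L+1})$, which we
also write as $Q^\eta_{L+1}$. Only $Q_0$ is deployed.

A \emph{fixed} target $Y^\eta=Y$ is a Monte Carlo return or the output of a frozen
target network. The main example of a \emph{moving} target is
$Y^\eta=r_t+\gamma\max_mQ_0^\eta(s_{t+1},m)$, where $r_t$ is the reward, $\gamma$
is the discount, and terminal states have value zero.

\begin{assumption}[Correct specification]
\label{as:spec}
There is $\eta^\star\in\Theta$ such that $Q^\star_\ell:=Q_\ell^{\eta^\star}$
satisfies $Q_\ell^\star=\E[Y^{\eta^\star}\mid X_\ell]$ for $0\le\ell\le L$. The
increments $\Delta_k=Q^\star_{k+1}-Q^\star_k$ satisfy
$\Var(\Delta_k\mid X_k)\le\delta_k^2$ for constants $\delta_0,\dots,\delta_L>0$.
\end{assumption}

For $L=1$ we have $\Delta_0=\Delta$ and $\Delta_1=\epsilon$, and we write
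$\delta=\delta_0$ and $\sigma=\delta_1$. For the Bellman target, the first
requirement holds as soon as the class contains the optimal value functions. The
class need not be closed under Bellman updates.

We observe $n$ independent episodes. Except in Theorem~\ref{thm:smooth}, we
condition on their pre-call inputs and identify each head with its vector of $n$
values. The loss of an estimate $\hat Q$ is the squared Euclidean norm
$\|\hat Q-Q_0^\star\|^2$, which is $n$ times the mean squared error on the logged
inputs. A \emph{model} is an architecture together with a family of data
distributions that satisfy Assumption~\ref{as:spec}. Our lower bounds hold for
estimators that know the model.

\section{Method: \ours{}}
\label{sec:method}

\ours{} weights the heads according to how strongly they constrain the deployed
prediction and how much noise remains in front of them. All heads other than $Q_0$
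are used in training only.

\subsection{Nested value heads and their transfer coefficients}
\label{sec:coefficients}

\paragraph{Transfer coefficients.}
Put $\rho_0=1$. A sample has \emph{transfer coefficients}
$\rho_1,\dots,\rho_L\ge0$ and \emph{target sensitivity} $\chi\ge0$ if, for all
$\eta,\eta'\in\Theta$ and $\ell\le L$,
\begin{equation}
  \|Q_\ell^\eta-Q_\ell^{\eta'}\|\ge\rho_\ell\,\|Q_0^\eta-Q_0^{\eta'}\|,
  \qquad
  \|Y^\eta-Y^{\eta'}\|\le\chi\,\|Q_0^\eta-Q_0^{\eta'}\|.
  \label{eq:transfer}
\end{equation}
For a fixed target this excludes no architecture, since $\chi=0$ and
$\rho_1=\dots=\rho_L=0$ are always valid. Write $\bar\rho=\max_{0\le\ell\le L}\rho_\ell\ge1$.

\paragraph{Effective variance.}
For $a\in[0,\infty)^{L+1}$ let $c_k=a_0+\dots+a_k$. If $\chi<\bar\rho$, define
\begin{equation}
  V(\rho,\chi)=\min\Big\{\sum_{k=0}^L\delta_k^2c_k^2\;:\;
  a\ge0,\ \sum_{\ell=0}^La_\ell(\rho_\ell-\chi)=1\Big\},
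  \label{eq:V}
\end{equation}
and set $V=\infty$ otherwise. The objective is strictly convex, so the minimizer
$a$ is unique. It defines the \emph{head weights}
$\lambda_\ell=a_\ell\rho_\ell/\sum_ka_k\rho_k$.

\subsection{Transfer-aware learning}
\label{sec:learning}

\paragraph{Affine heads.}
Suppose that $\Theta=\R^D$ and $Q_\ell^\eta=q_\ell+B_\ell\eta$ for $\ell\le L$.
Row $i$ of $(q_\ell,B_\ell)$ is any function of the view $X_\ell$ of episode $i$.
Let $d=\operatorname{rank}B_0$; the number $D$ is unrestricted. Put
$T_\ell=B_0B_\ell^+$, where $^+$ denotes the pseudoinverse. Then
$q_0+T_\ell(Y-q_\ell)$ is the deployed prediction obtained by fitting head $\ell$
alone by least squares. \ours{} outputs the vector $\hat Q=Q_0^\eta$ that solves
\begin{equation}
  Q_0^\eta=q_0+\sum_{\ell=0}^L\lambda_\ell\,T_\ell(Y^\eta-q_\ell).
  \label{eq:fixed-point}
\end{equation}

For a fixed target, the weights may also vary with the direction. For a unit
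vector $w\in\range B_0$, define $\rho_\ell(w)$ by
\begin{equation}
  \frac1{\rho_\ell(w)^2}=\E\,\sup_{v\in\R^D}\frac{\ip{w}{B_0v}^2}{\|B_\ell v\|^2}
  \in(0,\infty],
  \qquad\text{with }\frac00=0 .
  \label{eq:directional}
\end{equation}
Then $\rho_0(w)=1$, and $\rho_\ell(w)\ge\rho_\ell$ whenever
Equation~\ref{eq:transfer} holds almost surely. Fix an orthonormal basis
$w_1,\dots,w_d$ of $\range B_0$ and numbers $0\le\rho^{(i)}_\ell\le\rho_\ell(w_i)$
with $\rho_0^{(i)}=1$. Let $\lambda^{(i)}$ be the head weights for
$(\rho^{(i)},0)$. The directional estimate is
\begin{equation}
  \hat Q=q_0+\sum_{i=1}^dw_i\sum_{\ell=0}^L\lambda_\ell^{(i)}
  \ip{w_i}{T_\ell(Y-q_\ell)} .
  \label{eq:directional-estimate}
\end{equation}

\paragraph{Arbitrary heads.}
Suppose that $\Theta$ has $N$ elements, and fix a failure probability
$\alpha\in(0,1)$. For $\eta,\eta'\in\Theta$, let $e_k$ be the unit vector along
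$Q_k^{\eta'}-Q_k^\eta$, or zero if this difference vanishes. We test the one-step
residuals of $\eta$ in these directions:
\begin{equation}
  U_k(\eta,\eta')=\frac{\ip{Q_{k+1}^\eta-Q_k^\eta}{e_k}}{\delta_k}
  \quad(0\le k\le L),
  \qquad
  R=\sqrt{L+1}+\sqrt{2\log(N/\alpha)} .
  \label{eq:tests}
\end{equation}
A hypothesis $\eta$ \emph{survives} if $\|U(\eta,\eta')\|\le R$ for all $\eta'$.
\ours{} outputs the center of the smallest ball containing the vectors $Q_0^\eta$
of all survivors, or an arbitrary vector if none survives. The center is a convex
combination of surviving deployed heads, so it is again a pre-call predictor.

\paragraph{Smooth heads.}
For differentiable heads and a fixed target, let $m(\eta)$ stack the vectors
$\nabla Q_\ell^\eta\,(Q_{k+1}^\eta-Q_k^\eta)$ over $0\le\ell\le k\le L$. Let
$\hat m$, $\hat\Gamma$, and $\hat\Omega$ be the sample means of $m$, $-\nabla m$,
and $mm^\top$ at a pilot estimate $\tilde\eta$, such as the result of joint
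training. \ours{} takes one step:
\begin{equation}
  \hat\eta=\tilde\eta+(\hat\Gamma^\top\hat A\hat\Gamma)^{-1}\hat\Gamma^\top\hat A\,\hat m,
  \qquad
  \hat A=(\hat\Omega+I/\log n)^{-1}.
  \label{eq:one-step}
\end{equation}
This version needs neither the noise levels nor the transfer coefficients.

\subsection{Why transfer-aware learning is optimal}
\label{sec:theory}

We first solve Equation~\ref{eq:V} and then show that its value is the minimax
noise level. Appendix~\ref{app:theory} contains all proofs.

\paragraph{The shape of the effective variance.}
Let $\tau_\ell^2=\sum_{k\ge\ell}\delta_k^2$, the bound on the variance that remains
after view $\ell$.

\begin{proposition}[Concave-majorant formula]
\label{prop:majorant}
Suppose that $\chi<\bar\rho$. Let $\varphi$ be the least nondecreasing concave
function on $[0,\tau_0^2]$ with $\varphi(0)\ge\chi$ and
$\varphi(\tau_\ell^2)\ge\rho_\ell$ for $0\le\ell\le L$. Then
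\begin{equation}
  \frac1{V(\rho,\chi)}=\int_0^{\tau_0^2}\varphi'(s)^2\,ds .
  \label{eq:majorant}
\end{equation}
For $L=1$ and $\chi=0$, this is Equation~\ref{eq:two-head}.
\end{proposition}

\paragraph{Interpretation.}
Plot each head by its remaining variance and its transfer coefficient, and pull a
string taut over these points, starting from $(0,\chi)$. A head that lies below
the string receives no weight. The heads at which the string bends determine $V$.

\paragraph{Optimality for affine heads.}
The main theorem uses only the second moments in Assumption~\ref{as:spec}, and its
upper bounds have no remainder term.

\begin{theorem}[The effective variance is the exact minimax risk]
\label{thm:affine}
Let the heads be affine and let Assumption~\ref{as:spec} hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
  \item For a fixed target, the estimate in Equation~\ref{eq:directional-estimate}
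  is unbiased and
  \[
    \E\|\hat Q-Q_0^\star\|^2\le\sum_{i=1}^dV(\rho^{(i)},0).
  \]
  \item Let the target depend on $\eta$ in any way, and let
  Equation~\ref{eq:transfer} hold almost surely with $\chi<\bar\rho$. Then
  Equation~\ref{eq:fixed-point} determines a unique $\hat Q$, fixed-point iteration
  converges to it geometrically, and
  \[
    \E\|\hat Q-Q_0^\star\|^2\le d\,V(\rho,\chi).
  \]
  \item Take any $n\ge d$, any noise levels, and any coefficients as in (a) or (b)
  with all transfer coefficients at most one. There is a model that satisfies the
  corresponding hypotheses and on which every estimator has worst-case risk at
  least the stated bound. If some transfer coefficients exceed one, the same holds
  up to a factor $1-O(d/n)$, whose constant depends only on the noise levels and
  the coefficients.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
Each deployed direction costs its own effective variance. A direction that no
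auxiliary head determines costs the full $\tau_0^2$. With two heads, a direction
with $\rho=1$ costs $\sigma^2$, compared with $\sigma^2+\delta^2/(1+\beta)^2$ in
Equation~\ref{eq:rivet}. By part~(c), no other loss or training scheme has a
better guarantee in terms of these coefficients.

\paragraph{Optimality for arbitrary heads.}
The same quantity governs classes with no linear or differentiable structure.

\begin{theorem}[The effective variance is minimax for arbitrary classes]
\label{thm:finite}
Let $|\Theta|=N$. Let Assumption~\ref{as:spec} hold, and suppose that
$\E[e^{u\Delta_k}\mid X_k]\le e^{u^2\delta_k^2/2}$ for all $u\in\R$ and $k\le L$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
  \item With probability at least $1-\alpha$, the tournament estimate satisfies
  \[
    \|\hat Q-Q_0^\star\|^2\le
    2\Big(\sqrt{L+1}+\sqrt{2\log(N/\alpha)}\Big)^2\,V(\rho,\chi)
  \]
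  simultaneously for all $(\rho,\chi)$ for which Equation~\ref{eq:transfer} holds on
  the realized sample.
  \item Fix $L$, the noise levels, and $(\rho,\chi)$ with $\chi<\bar\rho$. Let
  $N\to\infty$ with $\log N=o(n)$. There are models that satisfy these hypotheses
  and Equation~\ref{eq:transfer}, such that every estimator has, for some
  $\eta^\star$,
  \[
    \Pr\Big(\|\hat Q-Q_0^\star\|^2>(8-o(1))\,V(\rho,\chi)\log N\Big)>\frac1N .
  \]
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
At $\alpha=1/N$ the bound in (a) equals $(8+o(1))V\log N$, so the two parts match.
The tournament never uses $\rho$ or $\chi$, and so it obtains the best
coefficients that the sample supports. Each hypothesis is tested against its own
target, so no frozen target network is needed. Remark~\ref{rem:nets} extends the
bound to infinite classes.

\paragraph{Consequences for the shared representation.}
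We now return to the asymptotic setting of Equation~\ref{eq:rivet}. Let
$J_\ell=\nabla_\eta Q_\ell^{\eta^\star}$ and $H_\ell=\E[J_\ell J_\ell^\top]$. For
loss weights $\beta_0,\dots,\beta_L\ge0$, put $H_\beta=\sum_\ell\beta_\ell H_\ell$.
The sandwich covariance of joint training is then
$C_\beta=H_\beta^+\Cov\big(\sum_\ell\beta_\ell J_\ell(Y-Q_\ell^\star)\big)H_\beta^+$.

\begin{theorem}[One estimator improves on every loss weight]
\label{thm:smooth}
Under Assumption~\ref{as:spec} and the regularity conditions of
Assumption~\ref{as:regular}, the estimate in Equation~\ref{eq:one-step} satisfies
$\sqrt n(\hat\eta-\eta^\star)\Rightarrow\mathcal N(0,C)$, where $C$ has the
following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
  \item $w^\top Cw\le w^\top C_\beta w$ for all loss weights and all
  $w\in\range H_\beta$.
  \item For $0\ne w\in\range H_0$, let $\rho_\ell^2=w^\top H_0^+w/w^\top H_\ell^+w$
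  if $w\in\range H_\ell$, and $\rho_\ell=0$ otherwise. Then
  $w^\top Cw\le V(\rho,0)\,w^\top H_0^+w$.
  \item Let $L=1$ and $\eta=(\theta,\psi)\in\R^d\times\R^p$, with $\psi$ private
  to the response head. Shared signal and centering imply
  $C_{\theta\theta}\preceq H^{-1}\Sigma_\epsilon H^{-1}$. Shared signal alone
  implies $\Tr(HC_{\theta\theta})\le\sigma^2d+\delta^2\min(p,d)$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
The first bound in (c) is the limit of Equation~\ref{eq:rivet} as
$\beta\to\infty$. Joint training approaches it only with weights that can be very
harmful once the two conditions fail (Section~\ref{sec:joint}). \ours{} attains it
and keeps (a) and (b) whether or not the conditions hold. The second bound shows
that, without centering, at most $p$ of the $d$ shared directions retain
response-induced noise.

\section{Worked Examples}
\label{sec:examples}

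The comparisons in this section are analytical; we report no experiments.

\subsection{When does joint training hurt?}
\label{sec:joint}

\citet[Appendix~A.3]{yan2026} state that the direction of their theorem survives
without shared signal and centering. For the total error this is not so. Let
$G_0,G_1$ be independent standard normal variables, let $0<\rho\le1$, and consider
\begin{equation}
  O=(1-\rho)\theta^\star+\delta G_0,\quad
  Y=O+\rho\theta^\star+\sigma G_1,\quad
  Q_0^\theta=\theta,\quad Q_1^\theta=O+\rho\theta .
  \label{eq:scalar}
\end{equation}
Both heads are correctly specified, and the transfer coefficient is $\rho$.

\begin{proposition}[Limits of joint training]
\label{prop:joint}
In the model of Equation~\ref{eq:scalar}, joint training with weights $(1,\beta)$
has
\[
  n\,\E(\hat\theta_\beta-\theta^\star)^2
  =V_\beta(\rho):=\frac{\delta^2+\sigma^2(1+\beta\rho)^2}{(1+\beta\rho^2)^2}.
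\]
For every $\beta>0$ this exceeds the value $\sigma^2+\delta^2$ at $\beta=0$ when
$\rho$ is small enough, and $\sup_\rho V_\beta(\rho)\ge\beta\sigma^2/4$ for
$\beta\ge1$. For $\sigma^2/(\sigma^2+\delta^2)\le\rho<1$, it equals $V(\rho,0)$
only at $\beta=\delta^2/(\sigma^2(1-\rho))-1/\rho$.
\end{proposition}

The optimal weight is strictly increasing in $\rho$. Hence no single $\beta$ is
optimal for two independent copies of this model with different coefficients in
that range. Table~\ref{tab:values} evaluates the formulas.

\begin{table}[h]
\centering
\caption{Risk per direction in the model of Equation~\ref{eq:scalar}, with
$\sigma^2=1$ and $\delta^2=9$.}
\label{tab:values}
\begin{tabular}{lccc}
\toprule
\textbf{Estimator} & $\rho=0.1$ & $\rho=0.5$ & $\rho=1$\\
\midrule
Deployed head only & 10.00 & 10.00 & 10.00\\
Joint training, $\beta=1$ & 10.01 & 7.20 & 3.25\\
Joint training, $\beta=100$ & 32.50 & 3.86 & 1.00\\
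\ours{} & 10.00 & 3.60 & 1.00\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why later turns matter}

Suppose that $\rho_\ell=q^\ell$ and $\tau_\ell^2=q^{2\ell}$ for $0\le\ell\le L$,
where $0<q<1$, and that the target is fixed. Fitting any one head alone gives the
variance bound $\tau_\ell^2/\rho_\ell^2=1$. Combining the deployed head with one
auxiliary head $\ell$ gives $(1+q^\ell)/2>1/2$, by Equation~\ref{eq:two-head}. All
the points $(\tau_\ell^2,\rho_\ell)$ lie on the concave curve $\sqrt s$, so using
every head gives
\[
  \frac1V=1+\sum_{k=0}^{L-1}\frac{(q^k-q^{k+1})^2}{q^{2k}-q^{2k+2}}
  =1+L\,\frac{1-q}{1+q}.
\]
The advantage over the best single auxiliary head therefore grows linearly in $L$.

\subsection{Bootstrapped targets}

For two heads and $\chi<1$, Proposition~\ref{prop:majorant} gives
\[
  \frac1V=
  \begin{cases}
    \dfrac{(1-\chi)^2}{\sigma^2+\delta^2},
      & \dfrac{\rho-\chi}{1-\chi}\le\dfrac{\sigma^2}{\sigma^2+\delta^2},\\[10pt]
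    \dfrac{(\rho-\chi)^2}{\sigma^2}+\dfrac{(1-\rho)_+^2}{\delta^2},
      & \text{otherwise}.
  \end{cases}
\]
Bootstrapping thus raises the threshold that the response head must pass. At
$\rho=1$ we get $V=\sigma^2/(1-\chi)^2$. This accounts for the error fed back
through the target, which Equation~\ref{eq:rivet} leaves out, and it contains no
response-induced term.

\section{Conclusion}
\label{sec:conclusion}

The worst-case value of training-only heads is determined by one concave
majorant. It gives the minimax risk for affine heads and the sharp
high-probability constant for arbitrary finite classes, with no shared-signal or
centering condition and with fixed or moving targets. The optimality is over all
models with the given coefficients, and a particular architecture may allow a
smaller error. The affine estimator needs valid bounds on the noise levels and
coefficients, and the tournament enumerates the class. The finite-sample results
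measure error on the logged inputs. Conservative regularization and the regret of
the resulting router are not analyzed.

\appendix
\section{Theoretical Analysis: Proofs and an Extension}
\label{app:theory}

\paragraph{Setting.}
Let $\F_\ell$ be generated by the views $X_\ell$ of all $n$ episodes. The vector
$Q_\ell^\eta$ is $\F_\ell$-measurable, and $\Delta_k\in\R^n$ is
$\F_{k+1}$-measurable. Because the episodes are independent, the coordinates of
$\Delta_k$ are independent given $\F_k$. Assumption~\ref{as:spec} therefore gives
\begin{equation}
  \E[\Delta_k\mid\F_k]=0,\qquad
  \Cov(\Delta_k\mid\F_k)\preceq\delta_k^2I,\qquad
  Y^{\eta^\star}-Q_\ell^\star=\sum_{k=\ell}^L\Delta_k .
  \label{eq:martingale}
\end{equation}
We also use summation by parts: for any numbers $z_0,\dots,z_{L+1}$,
\begin{equation}
  \sum_{k=0}^Lc_k(z_k-z_{k+1})=\sum_{\ell=0}^La_\ell(z_\ell-z_{L+1}).
  \label{eq:abel}
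\end{equation}

\subsection{Proof of Proposition~\ref{prop:majorant}}
\label{app:majorant}

\begin{proof}
\emph{Geometry.}
The graph of $\varphi$ is the upper boundary of the convex hull of $(0,\chi)$,
$(\tau_0^2,\bar\rho)$, and the points $(\tau_\ell^2,\rho_\ell)$. Indeed, every
admissible function lies above this hull. The boundary is itself admissible,
because it is concave and attains its maximum at the right endpoint.

Put $\varphi_\ell=\varphi(\tau_\ell^2)$, with $\tau_{L+1}=0$, so that
$\varphi_0=\bar\rho$ and $\varphi_{L+1}=\chi$. The function $\varphi$ is linear on
$[\tau_{k+1}^2,\tau_k^2]$, with slope
\[
  g_k=(\varphi_k-\varphi_{k+1})/\delta_k^2,
  \qquad 0=:g_{-1}\le g_0\le\dots\le g_L .
\]
If $g_\ell>g_{\ell-1}$, then $\varphi_\ell=\rho_\ell$. For $\ell\ge1$ this holds
because a corner of the hull is one of the given points. For $\ell=0$, note that
if $\bar\rho>1$ then the maximum is attained at some $\ell\ge1$, which forces
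$g_0=0$. So $g_0>0$ implies $\varphi_0=\bar\rho=1=\rho_0$. Let
$\mathcal I=\sum_k\delta_k^2g_k^2=\int\varphi'^2$, which is positive since
$\chi<\bar\rho$.

\emph{Lower bound on $V$.}
For feasible $a$, Equation~\ref{eq:abel} and Cauchy--Schwarz give
\[
  1=\sum_\ell a_\ell(\rho_\ell-\chi)
  \le\sum_\ell a_\ell(\varphi_\ell-\varphi_{L+1})
  =\sum_kc_k\delta_k^2g_k
  \le\Big(\mathcal I\sum_k\delta_k^2c_k^2\Big)^{1/2}.
\]

\emph{Attainment.}
Take $a_\ell=(g_\ell-g_{\ell-1})/\mathcal I$, so that $c_k=g_k/\mathcal I$. Since
$\varphi_\ell=\rho_\ell$ whenever $a_\ell>0$, we have
$\sum_\ell a_\ell(\rho_\ell-\chi)=\sum_kc_k\delta_k^2g_k=1$. The objective equals
$1/\mathcal I$, which proves Equation~\ref{eq:majorant}. Concavity gives
$\varphi_\ell>\chi$ for $\ell\le L$, so at the optimum
\begin{equation}
  a_\ell>0\quad\text{implies}\quad\rho_\ell>\chi\ge0 .
  \label{eq:support}
\end{equation}

For $L=1$ and $\chi=0$, the points are $(0,0)$, $(\sigma^2,\rho)$, and
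$(\sigma^2+\delta^2,1)$. If the middle point is on or below the chord, then
$\varphi$ is the chord. Otherwise $g_1=\rho/\sigma^2$ and
$g_0=(1-\rho)_+/\delta^2$. This gives Equation~\ref{eq:two-head}.
\end{proof}

\subsection{A least favorable model}
\label{app:least-favorable}

Both minimax lower bounds use the following reduction to ordinary Gaussian
regression.

\begin{lemma}[Reduction to noise level $V$]
\label{lem:reduction}
Let $\chi<\bar\rho$ and $\mathcal C\subset\R^n$. If $\bar\rho>1$, suppose that
$\|f\|_\infty\le\delta_0/\bar\rho$ for all $f\in\mathcal C$. There are heads and a
target, affine in $f\in\R^n$ with $Q_0^f=f$, and data distributions indexed by
$f^\star\in\mathcal C$, with the following properties.
Assumption~\ref{as:spec}, the sub-Gaussian condition of Theorem~\ref{thm:finite},
and Equation~\ref{eq:transfer} hold. The target is fixed if $\chi=0$. The data have
a sufficient statistic with distribution $\mathcal N(f^\star,V(\rho,\chi)I)$.
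\end{lemma}

\begin{proof}
\emph{Construction.}
Use $\varphi_\ell$ and $g_k$ from Appendix~\ref{app:majorant}. In episode $i$, draw
a sign $\xi\in\{-1,1\}$ with mean $1/\bar\rho$ and independent standard normal
variables $G_0,\dots,G_L$. Set
\[
  Z_k=\delta_k^2g_k\,\xi f_i^\star+\delta_kG_k\qquad(0\le k\le L),
\]
except that $Z_0=0$ when $\bar\rho>1$; recall that $g_0=0$ in that case. Let
$X_0=i$, and for $1\le\ell\le L+1$ let
\[
  X_\ell=(i,\xi,Z_0,\dots,Z_{\ell-1}),\qquad
  Q_\ell^f=\varphi_\ell\,\xi f_i+\sum_{k<\ell}Z_k .
\]
Then $\|Q_\ell^f-Q_\ell^{f'}\|=\varphi_\ell\|f-f'\|$ for $\ell\ge1$. Since
$\varphi_\ell\ge\rho_\ell$ and $\varphi_{L+1}=\chi$, Equation~\ref{eq:transfer}
holds.

\emph{Increments.}
Since $\varphi_k-\varphi_{k+1}=\delta_k^2g_k$, we have $\Delta_k=\delta_kG_k$ for
$k\ge1$. If $\bar\rho=1$, then $\xi=1$ and $\varphi_0=1$, so also
$\Delta_0=\delta_0G_0$. If $\bar\rho>1$, then $\varphi_1=\bar\rho$ and
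$\Delta_0=(\bar\rho\xi-1)f_i^\star$. This variable has mean zero and lies in an
interval of length at most $2\delta_0$. By Hoeffding's lemma it satisfies the
sub-Gaussian condition, and hence the variance bound. In both cases
$(Q_\ell^\star)_\ell$ is a martingale with the required increments.

\emph{Sufficiency.}
Write $V=V(\rho,\chi)$ and $\bar Z_i=V\xi\sum_kg_kZ_k$. The law of $\xi$ does not
depend on $f^\star$, and $\sum_k\delta_k^2g_k^2=1/V$. Up to terms free of $f$, the
log-likelihood of episode $i$ is therefore
\[
  \sum_k\Big(g_k\xi Z_kf_i-\tfrac12\delta_k^2g_k^2f_i^2\Big)
  =\frac{\bar Z_if_i-f_i^2/2}{V}.
\]
So $(\bar Z_i)_{i\le n}$ is sufficient. Given $\xi$, the variable $\bar Z_i$ is
normal with mean $f_i^\star$ and variance $V$.
\end{proof}

For $\chi>0$, the target in this model has Bellman form. The reward is
$\sum_kZ_k$, and the next state, from which nothing further is logged, has value
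$\chi\xi f_i/\gamma$.

\subsection{Proof of Theorem~\ref{thm:affine}}
\label{app:affine}

\begin{proof}
\emph{Part (a).}
Fix $i$ and omit it from $w_i$, $\rho^{(i)}$, and $\lambda^{(i)}$. Let $a$ be
optimal in Equation~\ref{eq:V}. As $\chi=0$, we have
$\lambda_\ell=a_\ell\rho_\ell$ and $\sum_\ell\lambda_\ell=1$. Put
$u_\ell=T_\ell^\top w$, an $\F_\ell$-measurable vector in $\range B_\ell$.

Consider an index with $\lambda_\ell>0$. The supremum in
Equation~\ref{eq:directional} is then finite almost surely, so $B_0^\top w$ is
orthogonal to $\ker B_\ell$. Hence
$B_\ell^\top u_\ell=B_\ell^+B_\ell B_0^\top w=B_0^\top w$. It follows that the
supremum equals $\|u_\ell\|^2$, and so $\E\|u_\ell\|^2\le\rho_\ell^{-2}$.

By Equation~\ref{eq:martingale},
$Y-q_\ell=B_\ell\eta^\star+\sum_{k\ge\ell}\Delta_k$. Therefore
\[
  \ip{w}{\hat Q-Q_0^\star}
  =\sum_\ell\lambda_\ell\sum_{k\ge\ell}\ip{u_\ell}{\Delta_k}
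  =\sum_k\Big\langle\sum_{\ell\le k}\lambda_\ell u_\ell,\ \Delta_k\Big\rangle .
\]
The terms are square-integrable martingale differences, so the mean is zero.
Equation~\ref{eq:martingale} and Minkowski's inequality give
\[
  \E\ip{w}{\hat Q-Q_0^\star}^2
  \le\sum_k\delta_k^2\,\E\Big\|\sum_{\ell\le k}\lambda_\ell u_\ell\Big\|^2
  \le\sum_k\delta_k^2\Big(\sum_{\ell\le k}a_\ell\Big)^2=V(\rho,0).
\]
Since $\hat Q-Q_0^\star\in\range B_0$, summing over $i$ proves (a).

\emph{Part (b): contraction.}
Let $a$ be optimal and put $\kappa=\sum_\ell a_\ell\rho_\ell=1+\chi c_L$. Suppose
that $\rho_\ell>0$. Equation~\ref{eq:transfer} says that
$\|B_0v\|\le\|B_\ell v\|/\rho_\ell$ for all $v$. Thus
$\ker B_\ell\subset\ker B_0$, which gives $T_\ell B_\ell=B_0$. Also
$\|T_\ell y\|\le\|B_\ell B_\ell^+y\|/\rho_\ell\le\|y\|/\rho_\ell$. Consequently,
for every $\ell$,
\begin{equation}
  \lambda_\ell T_\ell B_\ell=\lambda_\ell B_0,\qquad
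  \|\lambda_\ell T_\ell\|_{\mathrm{op}}\le a_\ell/\kappa .
  \label{eq:operator}
\end{equation}
By Equation~\ref{eq:transfer}, $Y^\eta$ is a $\chi$-Lipschitz function of
$Q_0^\eta$. The right side of Equation~\ref{eq:fixed-point} thus defines a map
$\Psi$ from the affine space $q_0+\range B_0$ to itself. Its Lipschitz constant is
at most $\chi c_L/\kappa=1-1/\kappa<1$. Banach's theorem gives a unique fixed point
$\hat Q$, geometric convergence, and
\begin{equation}
  \|\hat Q-Q_0^\star\|\le\kappa\,\|\Psi(Q_0^\star)-Q_0^\star\| .
  \label{eq:banach}
\end{equation}

\emph{Part (b): noise.}
By Equations~\ref{eq:martingale} and~\ref{eq:operator},
\[
  \Psi(Q_0^\star)-Q_0^\star=\sum_kM_k\Delta_k,
  \qquad M_k=\sum_{\ell\le k}\lambda_\ell T_\ell .
\]
The matrix $M_k$ is $\F_k$-measurable, has rank at most $d$, and has operator norm
at most $c_k/\kappa$. Hence
\[
  \E\|\Psi(Q_0^\star)-Q_0^\star\|^2
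  \le\sum_k\delta_k^2\,\E\Tr(M_kM_k^\top)\le\frac{d\,V(\rho,\chi)}{\kappa^2}.
\]
Together with Equation~\ref{eq:banach}, this proves (b).

\emph{Part (c).}
Split the episodes into $d$ blocks of sizes $n_i\ge\lfloor n/d\rfloor$. Let $f$
take the constant value $\eta_i$ on block $i$, and let $w_i$ be the normalized
indicator of that block. Apply Lemma~\ref{lem:reduction} on each block, with
coefficients $(\rho^{(i)},0)$ for (a) and $(\rho,\chi)$ for (b). Call the resulting
variances $V_i$. In case (b), Equation~\ref{eq:transfer} holds on each block and
hence on the whole sample. In case (a), the columns of $B_\ell$ have disjoint
supports, so $\rho_\ell(w_i)=\varphi_\ell^{(i)}\ge\rho_\ell^{(i)}$ for $\ell\ge1$.

Projecting an estimate onto the block-constant vectors cannot increase its loss.
By sufficiency, the problem is then to estimate $\eta^\star$ from independent
observations $\mathcal N(\eta_i^\star,V_i/n_i)$ under the loss
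$\sum_in_i(\hat\eta_i-\eta_i^\star)^2$. Give the coordinates independent priors
with densities $b_i^{-1}\cos^2(\pi x/(2b_i))$ on $[-b_i,b_i]$. Such a prior has
Fisher information $\pi^2/b_i^2$. The van Trees inequality \citep{gill1995} bounds
the Bayes squared error from below by the reciprocal of the sum of the sample and
prior Fisher informations. The worst-case risk is therefore at least
\[
  \sum_{i=1}^d\frac{n_i}{n_i/V_i+\pi^2/b_i^2}
  =\sum_{i=1}^d\frac{V_i}{1+\pi^2V_i/(n_ib_i^2)} .
\]
On a block with $\bar\rho=1$ we may let $b_i\to\infty$, and the term tends to
$V_i$. On any other block we take $b_i=\delta_0/\bar\rho$ and use
$n_i\ge n/(2d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

We use two published results. First, if a random vector $U\in\R^m$ satisfies
$\E e^{\ip{u}{U}}\le e^{\|u\|^2/2}$ for all $u$, then
$\Pr(\|U\|^2>m+2\sqrt{ms}+2s)\le e^{-s}$ for all $s>0$ \citep{hsu2012}. In
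particular, $\Pr(\|U\|>\sqrt m+\sqrt{2s})\le e^{-s}$. Second, a Euclidean set of
diameter $h$ lies in a ball of radius $h/\sqrt2$ \citep{jung1901}.

\begin{proof}
\emph{The truth survives.}
Fix $\eta'$. We have $U_k(\eta^\star,\eta')=\ip{\Delta_k}{e_k}/\delta_k$, where
$e_k$ is $\F_k$-measurable and $\|e_k\|\le1$. Conditional independence of the
coordinates gives $\E[e^{u_kU_k}\mid\F_k]\le e^{u_k^2/2}$. Conditioning
successively on $\F_L,\dots,\F_0$ shows that $\E e^{\ip{u}{U}}\le e^{\|u\|^2/2}$.
Apply the tail bound with $m=L+1$ and $s=\log(N/\alpha)$, and take a union bound
over $\eta'$. Then $\eta^\star$ survives with probability at least $1-\alpha$.

\emph{Survivors are close.}
This step is deterministic. Let $\eta$ and $\eta'$ survive, and put
$x_k=Q_k^{\eta'}-Q_k^\eta$ for $0\le k\le L+1$. Exchanging the two hypotheses
reverses $e_k$, so
\[
  \delta_k\big(U_k(\eta,\eta')+U_k(\eta',\eta)\big)
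  =\ip{x_k-x_{k+1}}{e_k}\ge\|x_k\|-\|x_{k+1}\| .
\]
This also holds when $x_k=0$. Let $(\rho,\chi)$ satisfy Equation~\ref{eq:transfer}
with $V=V(\rho,\chi)<\infty$, and let $a$ be optimal. By
Equations~\ref{eq:transfer} and~\ref{eq:abel} and Cauchy--Schwarz,
\begin{align*}
  \|x_0\|&=\sum_\ell a_\ell(\rho_\ell-\chi)\|x_0\|
  \le\sum_\ell a_\ell\big(\|x_\ell\|-\|x_{L+1}\|\big)
  =\sum_kc_k\big(\|x_k\|-\|x_{k+1}\|\big)\\
  &\le\sum_kc_k\delta_k\big(U_k(\eta,\eta')+U_k(\eta',\eta)\big)
  \le2R\sqrt V .
\end{align*}
By Jung's theorem, the smallest ball containing the surviving deployed heads has
squared radius at most $2R^2V$. It contains $Q_0^\star$ whenever $\eta^\star$
survives. This proves (a).

\emph{A hard class.}
Fix $\zeta\in(0,1/4)$. For large $N$, there are
$u_1,\dots,u_N\in\{\pm n^{-1/2}\}^n$ with $\ip{u_j}{u_k}\le\zeta$ for all $j\ne k$.
Indeed, by Hoeffding's inequality a uniformly random choice fails with probability
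at most $N^2e^{-n\zeta^2/2}<1$. Put
\[
  A=(2-\zeta)\sqrt{2\log N},\qquad f_j=A\sqrt V\,u_j,\qquad
  h^2=(1-2\zeta)A^2V .
\]
Since $\|f_j\|_\infty\to0$, Lemma~\ref{lem:reduction} applies to
$\mathcal C=\{f_1,\dots,f_N\}$, and we take $\Theta=\mathcal C$. By sufficiency, we
may regard any estimator as a randomized function of
$\bar Z\sim P_j=\mathcal N(f_j,VI)$.

Suppose that a ball of radius $h$ contains $m\ge1$ of the $f_j$. The mean squared
distance over the $m^2$ ordered pairs of these points is twice their variance, so
it is at most $2h^2$. It is also at least $2(1-1/m)(1-\zeta)A^2V$. Hence
$m\le1/\zeta$.

\emph{Change of measure.}
Let $E_j$ be the event $\|\hat Q-f_j\|\le h$, and let $P_0=\mathcal N(0,VI)$. At
most $1/\zeta$ of these events occur together, so $P_0(E_j)\le1/(\zeta N)$ for some
$j$. Let $\bar\Phi$ be the standard normal tail, and define $z$ by
$\bar\Phi(z)=1/(\zeta N)$. Then $z=(1+o(1))\sqrt{2\log N}$. The Neyman--Pearson
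lemma for $P_0$ against $P_j$ gives
\[
  P_j(E_j^c)\ge\bar\Phi(A-z)=N^{-(1-\zeta)^2+o(1)}>1/N
\]
for all large $N$, uniformly over estimators. Finally,
$h^2=2(1-2\zeta)(2-\zeta)^2V\log N$. Letting $\zeta$ tend to zero slowly proves
(b).
\end{proof}

\begin{remark}[Infinite and misspecified classes]
\label{rem:nets}
Suppose that $\eta^\star$ lies outside the finite set searched by the tournament.
Suppose also that some fixed $\eta^\circ$ in this set has all its heads and its
target within $\varepsilon$ of the true ones in supremum norm. Then
$Q_{k+1}^{\eta^\circ}-Q_k^{\eta^\circ}$ is within $2\varepsilon\sqrt n$ of
$\Delta_k$ in Euclidean norm. With the threshold
$R'=R+2\varepsilon(n\sum_k\delta_k^{-2})^{1/2}$, the hypothesis $\eta^\circ$
therefore survives with probability at least $1-\alpha$. The deterministic step is
unchanged, so $\|\hat Q-Q_0^\star\|\le R'\sqrt{2V}+\varepsilon\sqrt n$. Applying
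this to an $\varepsilon$-net of an infinite class replaces $\log N$ by its metric
entropy.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

\begin{assumption}[Regularity]
\label{as:regular}
The episodes are i.i.d., the target is fixed, $\eta^\star$ is an interior point of
$\Theta\subset\R^D$, and $\sum_\ell H_\ell\succ0$. Near $\eta^\star$, the heads are
three times continuously differentiable. The target, the heads, and these
derivatives are bounded there by one random variable with moments of all orders.
The pilot satisfies $\tilde\eta-\eta^\star=O_p(n^{-1/2})$.
\end{assumption}

\begin{proof}
\emph{Moments.}
Let $\Gamma=-\E\nabla m(\eta^\star)$ and $\Omega=\E[m(\eta^\star)m(\eta^\star)^\top]$.
Since $\E[\Delta_k\mid X_k]=0$, we have $\E m(\eta^\star)=0$, and block $(\ell,k)$
of $\Gamma$ is $\E[J_\ell(J_k-J_{k+1})^\top]$ with $J_{L+1}=0$. Given
$v_0,\dots,v_L\in\R^D$, let $y$ be the vector whose block $(\ell,k)$ is $v_\ell$.
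Telescoping in $k$ gives
\begin{equation}
  \Gamma^\top y=\sum_\ell H_\ell v_\ell,\qquad
  y^\top m(\eta^\star)=\sum_\ell v_\ell^\top J_\ell\,(Y-Q_\ell^\star)
  =\sum_k\Big(\sum_{\ell\le k}v_\ell^\top J_\ell\Big)\Delta_k .
  \label{eq:blocks}
\end{equation}
In particular, $\Gamma^\top$ is onto, so $\Gamma$ has full column rank.

\emph{Limit.}
For $t>0$, let
$W_t=(\Gamma^\top(\Omega+tI)^{-1}\Gamma)^{-1}\Gamma^\top(\Omega+tI)^{-1}$. For each
$w$, the vector $y_t=W_t^\top w$ minimizes $y^\top\Omega y+t\|y\|^2$ subject to
$\Gamma^\top y=w$. Let $y_0$ be the minimizer of least norm for $t=0$. Comparing
objective values shows that $\|y_t\|\le\|y_0\|$ and that every limit point of $y_t$
is a minimizer for $t=0$. Hence $y_t\to y_0$. Thus $W_t$ converges to a matrix
$W_0$ with $W_0\Gamma=I$, even if $\Omega$ is singular.

By Assumption~\ref{as:regular}, $\hat\Gamma-\Gamma$ and $\hat\Omega-\Omega$ are
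$O_p(n^{-1/2})$. The inverses in Equation~\ref{eq:one-step} and in $W_{1/\log n}$
have norm $O_p(\log n)$. So the matrix multiplying $\hat m$ differs from
$W_{1/\log n}$ by $o_p(1)$, and it converges to $W_0$ in probability. Taylor's
theorem gives $\hat m=\bar m-\Gamma(\tilde\eta-\eta^\star)+O_p(n^{-1})$, where
$\bar m$ is the sample mean of $m(\eta^\star)$. Therefore
$\hat\eta-\eta^\star=W_0\bar m+o_p(n^{-1/2})$, and the limit law holds with
$C=W_0\Omega W_0^\top$. Moreover,
$w^\top Cw=\min\{y^\top\Omega y:\Gamma^\top y=w\}$. By Equation~\ref{eq:blocks},
whenever $\sum_\ell H_\ell v_\ell=w$,
\begin{equation}
  w^\top Cw\le\Var\Big(\sum_\ell v_\ell^\top J_\ell(Y-Q_\ell^\star)\Big)
  =\sum_k\E\Big[\Big(\sum_{\ell\le k}v_\ell^\top J_\ell\Big)^2\Delta_k^2\Big].
  \label{eq:master}
\end{equation}

\emph{Parts (a) and (b).}
For (a), take $v_\ell=\beta_\ell H_\beta^+w$. For (b), take
$v_\ell=a_\ell\rho_\ell H_\ell^+w$ with $a$ optimal in Equation~\ref{eq:V}. Then
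$\sum_\ell H_\ell v_\ell=w$. By Equation~\ref{eq:support},
$\E(v_\ell^\top J_\ell)^2=a_\ell^2\,w^\top H_0^+w$ for every $\ell$. The variance
bounds and Minkowski's inequality now bound Equation~\ref{eq:master} by
$\sum_k\delta_k^2c_k^2\,w^\top H_0^+w$.

\emph{Part (c).}
Shared signal means that $J_0=(J,0)$ and $J_1=(J,K)$, where $K$ is the
$\psi$-gradient. For $b\in\R^d$, let $w=(Hb,0)$. If $\E[KJ^\top]b=0$, then $v_0=0$
and $v_1=(b,0)$ are admissible in Equation~\ref{eq:master}, so
\begin{equation}
  b^\top HC_{\theta\theta}Hb\le b^\top\Sigma_\epsilon b\le\sigma^2\,b^\top Hb .
  \label{eq:good-direction}
\end{equation}
Centering gives $\E[KJ^\top]=0$, so this holds for every $b$. That is the first
claim. Without centering, the kernel of $\E[KJ^\top]$ still has dimension at least
$d-p$. Choose a basis with $b_i^\top Hb_j=\mathbf 1\{i=j\}$ whose first $(d-p)_+$
vectors lie in this kernel. Then
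$\Tr(HC_{\theta\theta})=\sum_ib_i^\top HC_{\theta\theta}Hb_i$. By
Equation~\ref{eq:good-direction}, the first $(d-p)_+$ terms are at most $\sigma^2$.
For each remaining term, the choice $v_0=(b_i,0)$ and $v_1=0$ gives the bound
$\sigma^2+\delta^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:joint}}
\label{app:joint}

\begin{proof}
Minimizing $\sum_i[(Y_i-\theta)^2+\beta(Y_i-O_i-\rho\theta)^2]$ gives
\[
  \hat\theta_\beta-\theta^\star
  =\frac{\delta\bar G_0+(1+\beta\rho)\sigma\bar G_1}{1+\beta\rho^2},
\]
where bars denote sample means. This proves the formula for $V_\beta$. We have
$V_\beta(0)=\sigma^2+\delta^2$ and $V_\beta'(0)=2\beta\sigma^2>0$. For $\beta\ge1$,
\[
  V_\beta(\beta^{-1/2})=\frac{\delta^2+\sigma^2(1+\sqrt\beta)^2}{4}
  \ge\frac{\beta\sigma^2}{4}.
\]

Finally, $V_\beta(\rho)$ is the objective of Equation~\ref{eq:V} at the feasible
point $a=(1,\beta\rho)/(1+\beta\rho^2)$. By Appendix~\ref{app:majorant}, the unique
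minimizer is proportional to $(g_0,g_1-g_0)$. In the stated range of $\rho$, we
have $g_0=(1-\rho)/\delta^2$ and $g_1=\rho/\sigma^2$. Equality therefore holds
exactly when $\beta\rho=g_1/g_0-1$, which is the stated value of $\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ai and Chen(2012)]{ai2012}
C.~Ai and X.~Chen. The semiparametric efficiency bound for models of sequential
moment restrictions containing unknown functions. \emph{Journal of Econometrics},
170, 2012.

\bibitem[Bates and Granger(1969)]{bates1969}
J.~M. Bates and C.~W.~J. Granger. The combination of forecasts.
\emph{Operational Research Quarterly}, 20, 1969.

\bibitem[Birg\'e(1983)]{birge1983}
L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de
l'estimation. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 65, 1983.

\bibitem[Chamberlain(1992)]{chamberlain1992}
G.~Chamberlain. Comment: Sequential moment restrictions in panel data.
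\emph{Journal of Business \& Economic Statistics}, 10, 1992.

\bibitem[Chen et~al.(2023)]{chen2023}
X.~Chen, J.~M. Klusowski, and Y.~S. Tan. Error reduction from stacked regressions.
arXiv:2309.09880, 2023.

\bibitem[Collier et~al.(2022)]{collier2022}
M.~Collier, R.~Jenatton, E.~Kokiopoulou, and J.~Berent. Transfer and marginalize:
Explaining away label noise with privileged information. arXiv:2202.09244, 2022.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian
Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Gupta et~al.(2024)]{gupta2024}
S.~Gupta, S.~B. Hopkins, and E.~Price. Beyond Catoni: Sharper rates for
heavy-tailed and robust mean estimation. In \emph{COLT}, 2024.

\bibitem[Hansen(1982)]{hansen1982}
L.~P. Hansen. Large sample properties of generalized method of moments estimators.
\emph{Econometrica}, 50, 1982.

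\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of
subgaussian random vectors. \emph{Electronic Communications in Probability}, 17,
2012.

\bibitem[Huber(1964)]{huber1964}
P.~J. Huber. Robust estimation of a location parameter. \emph{Annals of
Mathematical Statistics}, 35, 1964.

\bibitem[Jung(1901)]{jung1901}
H.~Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 123, 1901.

\bibitem[Karlsson et~al.(2022)]{karlsson2022}
R.~Karlsson, M.~Willbo, Z.~Hussain, R.~G. Krishnan, D.~Sontag, and F.~D. Johansson.
Using time-series privileged information for provably efficient learning of
prediction models. In \emph{AISTATS}, 2022.

\bibitem[Liu et~al.(2026)]{liu2026}
M.~Liu, C.~Jung, R.~Li, X.~Feng, and H.~Zhao. Expectation error bounds for transfer
learning in linear regression and linear neural networks. arXiv:2603.28739, 2026.

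\bibitem[Lugosi and Mendelson(2016)]{lugosi2016}
G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments.
arXiv:1608.00757, 2016.

\bibitem[Milanesio et~al.(2026)]{milanesio2026}
F.~Milanesio, A.~Ingrosso, and M.~Osella. An analytical theory of auxiliary
learning. arXiv:2609.29774, 2026.

\bibitem[Pan and Sch\"olkopf(2024)]{pan2024}
H.-R. Pan and B.~Sch\"olkopf. Skill or luck? Return decomposition via advantage
functions. arXiv:2402.12874, 2024.

\bibitem[Pan and Sch\"olkopf(2026)]{pan2026}
H.-R. Pan and B.~Sch\"olkopf. On the variance of temporal difference learning and
its reduction using control variates. arXiv:2606.20357, 2026.

\bibitem[Perdomo et~al.(2022)]{perdomo2022}
J.~C. Perdomo, A.~Krishnamurthy, P.~Bartlett, and S.~Kakade. A complete
characterization of linear estimators for offline policy evaluation.
arXiv:2203.04236, 2022.

\bibitem[Shannon et~al.(1967)]{shannon1967}
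C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp. Lower bounds to error
probability for coding on discrete memoryless channels. I. \emph{Information and
Control}, 10, 1967.

\bibitem[Tripuraneni et~al.(2020)]{tripuraneni2020}
N.~Tripuraneni, M.~I. Jordan, and C.~Jin. On the theory of transfer learning: The
importance of task diversity. In \emph{NeurIPS}, 2020.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tsitsiklis1997}
J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with
function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 1997.

\bibitem[Vapnik and Vashist(2009)]{vapnik2009}
V.~Vapnik and A.~Vashist. A new learning paradigm: Learning using privileged
information. \emph{Neural Networks}, 22, 2009.

\bibitem[Xia and Wainwright(2024)]{xia2024}
E.~Xia and M.~J. Wainwright. Prediction aided by surrogate training.
arXiv:2412.09364, 2024.

\bibitem[Yan et~al.(2026)]{yan2026}
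H.~Yan, J.~Liu, B.~Jing, and T.~Yao. Response-informed value estimation for
cost-aware multi-turn LLM routing. arXiv:2610.23239, 2026.

\end{thebibliography}

\end{document}
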